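# One Random Time Is Enough: A Short Proof of Bounded Cost for Learning from Refresh Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that learns change rates from its own refreshes can stop visiting a source that it has misjudged. The paper *When to Look Again* (Anonymous, 2026) proves, for two sources, that rebuilding the set of plausible rates before each decision gives bounded expected excess cost on instances where freezing the set gives linear excess. We give a short proof of that theorem with all of its conclusions, for every cutoff coefficient $\alpha>1$. One application of Ville's inequality produces an integrable random time after which the analysis of learning is deterministic. One exact identity converts the waits between visits into cost. No Bellman equation, relative value function, Lagrangian bound or Borel–Cantelli argument is needed. The same method proves the paper's off-grid and multi-source cost theorems.

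## 1 Introduction

Suppose that an agent checks a supplier's price several times and finds a new value each time. It may conclude that the price moves too fast to be worth tracking, and stop checking. If those observations were bad luck, no further evidence will arrive to say so.

Anonymous (2026), cited below as WLA, resolves this with a scheduler called UCB-WIRS. It ranks each source by its largest index over a set of plausible rates, and lets that set widen between visits. The main result is WLA's Theorem 4, with the separation from frozen sets in its Corollary 1.

WLA's proof bounds the expected *number* of slots in which the true rate is excluded. Those slots may fall anywhere, so it needs a counting inequality to find enough short waits among them, a second martingale to remove wrong rates, and a further estimate for the last error. A relative value function then turns errors into cost. Sources that are not worth visiting receive their own probabilistic argument.

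We instead construct one time $S$, with finite mean under any policy, after which two things hold. The true rate is always plausible, and a wrong rate is plausible only if the information collected is at most logarithmic in time. Both cases of the theorem follow directly.

Our contribution is the proof, which has three parts.

- An exact identity expresses excess cost as a sum over the waits between visits. Its derivation also identifies the optimal cost (Section 3).
- A single supermartingale supplies $S$, and with it the main theorem (Section 4).
- The same time $S$ handles off-grid rates and several unknown sources (Appendix B).

Appendix A contains the whole proof of the main theorem. It uses no result of WLA.

## 2 A model with two sources

**Sources and cost.** Time runs in slots $t=0,1,\dots$, and at most one source is visited per slot. Both copies start fresh. Between slots, source $i$ changes with probability $p_i\in(0,1)$, independently of all other changes. A change makes the copy stale until the next visit. Each copy that is stale after the decision in a slot costs $g_i>0$.

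The rate $p_1$ is known. The rate $p_*=p_2$ is an unknown element of a finite grid $\mathcal G\subset(0,1)$. Write $g=g_2$ and $c=g_1p_1$. As in WLA, assume $c\ge g$.

Let $\rho_*$ be the least long-run average expected cost over all randomized, history-dependent policies. The *excess* $R_T$ is the expected cost of slots $0,\dots,T-1$ minus $T\rho_*$.

**Feedback.** The *age* of a copy is the time since its last visit, or since slot 0 if there was none. Put
$$\omega_p(h)=1-(1-p)^h .$$
Changes since a source's last visit are independent of the observed history. Given that history, a copy of age $h$ is therefore stale with probability $\omega_{p_i}(h)$. When computing expected cost, we may thus charge $g_i\omega_{p_i}(h)$ for a copy whose age after the decision is $h$.

A visit reveals whether the copy was stale. Let $P_{p,h}$ be the Bernoulli law with mean $\omega_p(h)$. Let $\ell_t(p)$ be the sum of $\log P_{p,h}(y)$ over visits to source 2 before slot $t$, where $h$ is the age at the visit and $y$ its outcome.

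**The scheduler.** Fix $\alpha>1$ and put $\beta_t=\alpha\log\max\{t,2\}$. The *reopening rule*, UCB-WIRS, uses the plausible set
$$\mathcal C_t=\Big\{p\in\mathcal G:\ \ell_t(p)\ge\max_{p'\in\mathcal G}\ell_t(p')-\beta_t\Big\}.$$
The *frozen rule* starts from $\mathcal G$ and recomputes its set only just after a visit to source 2, with the cutoff of that slot.

The index of source $i$ at age $h$ and rate $p$ is
$$W_i(h;p)=g_i\sum_{k=0}^{h-1}\big[\omega_p(h)-\omega_p(k)\big].$$
It equals $0$ at age 0 and $g_ip$ at age 1, and it increases strictly to $g_i/p$. Both rules score source 1 by $W_1(h_1;p_1)$ and source 2 by $\max_{p\in\mathcal C_t}W_2(h_2;p)$. They visit the source with the larger positive score, and source 1 wins ties.

## 3 The cost of a schedule

Define
$$H(p)=\min\{h:\ W_2(h;p)>c\},\qquad H_*=H(p_*),$$
with $\min\varnothing=\infty$. Then $H(p)\ge2$ because $gp<c$, and $H(p)$ is finite exactly when $p<g/c$.

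**Lemma 1 (Threshold form).** *Under either rule, slot 0 has no visit. Slot $t\ge1$ goes to source 2 if its age is at least $\min_{p\in\mathcal C_t}H(p)$, and to source 1 otherwise.*

Cut the slots $0,\dots,T-1$ into *blocks*, starting a new block at each visit to source 2. The last block ends at the horizon. Define
$$J_L=\frac1L\Big(c+g\sum_{k=0}^{L-1}\omega_{p_*}(k)\Big),\qquad J_\infty=\lim_{L\to\infty}J_L=g .$$

**Lemma 2 (Block identity).** *The sequence $J_L$ is nonincreasing up to $H_*$ and strictly increasing from $H_*$ on, and $\rho_*=J_{H_*}$. Under either rule, the block lengths $L_1,L_2,\dots$ satisfy*
$$R_T=\mathbb E\sum_j L_j\,(J_{L_j}-\rho_*)\;-\;c,\qquad\text{where } 0\le J_L-\rho_*\le c. \tag{1}$$

*Proof sketch.* A block of length $L$ costs $LJ_L$, except that the first block does not pay $c$. Appendix A.2 gives the details. □

Blocks of length $H_*$ contribute nothing to (1), and no block contributes a negative amount. Upper and lower bounds on cost thus reduce to statements about waits.

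## 4 Learning the unknown rate

The next lemma is the only concentration estimate we need. It assigns each visit an amount of information that depends on its age.

**Lemma 3 (One random time).** *There is a nonincreasing function $d:\{1,2,\dots\}\to(0,\infty)$ with the following property. Under any policy, let $I_t$ be the sum of $d(h)$ over the ages $h$ of the visits to source 2 before slot $t$. There is a random integer $S\ge2$ with $\mathbb ES<\infty$ such that, for every $t\ge S$, the reopened set satisfies*
$$p_*\in\mathcal C_t,\qquad\text{and}\qquad \mathcal C_t\ne\{p_*\}\ \Longrightarrow\ I_t\le2\beta_t. \tag{2}$$

*Proof sketch.* Raise the likelihood ratios to a power $\theta\in(1/\alpha,1)$. Since $\theta<1$, each visit shrinks them in conditional mean, which defines $d$. Since $\alpha\theta>1$, the curve $t^{\alpha\theta}$ passes the all-time maximum of the resulting supermartingale at an integrable time. See Appendix A.3. □

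### 4.1 From one random time to the guarantees

Let $\tau$ be the first slot from which $\mathcal C_t=\{p_*\}$ forever. Let $V_T$ count the visits to source 2 before slot $T$.

**Theorem 1 (WLA, Theorem 4).** *Use the reopening rule with any $\alpha>1$.*

*(a) Suppose $c<g/p_*$. Almost surely, $p_*$ is retained from some slot onward, and subsequent waits between visits to source 2 are at most $H_*$. Moreover $\mathbb E\tau<\infty$, and*
$$-c\le R_T\le c\,(\mathbb E\tau+2H_*)\qquad\text{for all }T\ge1 .$$

*(b) Suppose $c\ge g/p_*$. Then $V_T/T\to0$ almost surely, and $R_T/T\to0$.*

In (a), retaining the true rate forces regular visits, so $I_t$ grows linearly and overtakes $2\beta_t$. In (b), only a wrong rate can cause a visit, so after $S$ visits occur only while $I_t\le2\beta_t$.

**Corollary 1 (WLA, Corollary 1).** *If $p_*<g/c\le\max\mathcal G$, then $R_T=\Omega(T)$ for the frozen rule and $R_T=O(1)$ for the reopening rule.*

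**Remark 1 (Higher moments).** In case (a), equations (4) and (5) below give $\mathbb P(\tau>t)=O(t^{-\alpha\theta})$ for every $\theta\in(1/\alpha,1)$. Hence $\tau$ has finite moments of every positive order below $\alpha$.

## 5 Related work

**Refresh scheduling.** The index goes back to work on crawling and age of information (Avrachenkov & Borkar, 2018; Tripathi & Modiano, 2024). The learning problem, the scheduler and the theorems reproved here are due to WLA, whose proof is the only earlier one we know. We keep several of its elementary ideas: the cycle averages $J_L$ and their differences, the split between short and long waits, and the run of "changed" observations that traps the frozen rule. Appendix B also takes from WLA the comparison with bracketing rates, the derivative bound for $J_L$, and the count of competing visits.

Lemma 2 does the work that WLA assigns to the average-cost optimality equation, the Lagrangian bound and Bellman residuals (its Appendices A.2, A.4, C.2 and C.4). Lemma 3 replaces the martingale estimates, the counting of exclusions and the Borel–Cantelli step (its Appendices C.3 and C.6).

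**Likelihood ratios.** Applying the inequality of Ville (1939) to likelihood ratios is classical, as is taking fractional powers of them (see Zhang, 2006). Kirschner et al. (2025) treat both devices for confidence sequences. WLA uses the compensated square root of the likelihood ratio at fixed times. Our change is to choose a power above $1/\alpha$ and take the maximum over all time. One process then both retains the true rate and removes the others.

**Pathwise analysis and bounded regret.** Chernoff (1959) controls the last error of a maximum-likelihood estimate under adaptive sampling. Qin et al. (2017) and Jourdan et al. (2022) absorb all fluctuations into a few random variables and then reason path by path, and we follow that pattern. Lattimore & Munos (2014) and Panaganti & Kalathil (2020) prove bounded regret for structured bandits in which the best action is sufficiently informative. Their models have no ages and do not cover Theorem 1.

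## 6 Scope and limitations

**Constants.** Our constants depend on the instance and grow as a wrong grid point approaches $p_*$. WLA's appendix (Theorem 8) gives a refined constant that ignores wrong rates whose thresholds are already optimal. That refinement is not part of its main theorem, and we do not reproduce it.

**Model.** We retain WLA's assumptions of a finite grid, independent changes and exact refreshes.

## 7 Conclusion

Reopening works because the cutoff eventually exceeds the largest likelihood fluctuation of the entire run. For $\alpha>1$ this takes finite expected time. After that, identification and cost follow from counting visits and adding up blocks.

## AI use statement

This paper was written by an AI model. The proofs have not been machine-checked.

## A Proofs

We use **Ville's inequality**: a nonnegative supermartingale $(M_t)$ satisfies $\mathbb P(\sup_tM_t\ge x)\le\mathbb EM_0/x$ for every $x>0$.

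### A.1 Proof of Lemma 1

Both scores vanish in slot 0. In later slots, source 1 scores at least $c$, so some source is visited. If source 2 has age 1, its score is below $g\le c$ and it loses. If it has age at least 2, then source 1 was visited in the previous slot and scores exactly $c$. Source 2 then wins precisely when $W_2(h_2;p)>c$ for some $p\in\mathcal C_t$. ∎

### A.2 Proof of Lemma 2

The definitions give
$$J_{L+1}-J_L=\frac{W_2(L;p_*)-c}{L(L+1)} .$$
This proves the monotonicity claims, so $J_{H_*}$ is the least value of $J$. Also $0\le J_L\le c$, since $\omega_{p_*}(0)=0$ and $g\le c$.

Consider any policy. In a block of length $L$, the ages of source 2 after the decisions are $0,\dots,L-1$. Every block but the first begins with a slot in which source 1 has positive age and is skipped, at cost at least $c$. Hence
$$\text{cost of slots }0,\dots,T-1\ \ge\ \sum_jL_jJ_{L_j}-c\ \ge\ TJ_{H_*}-c. \tag{3}$$
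For a schedule of the form in Lemma 1, the first inequality is an equality. Indeed, all thresholds are at least 2, so after slot 0 source 1 is skipped only at age 1 and only at the start of a block.

The schedule of this form with $\mathcal C_t\equiv\{p_*\}$ has average cost $J_{H_*}$. With (3), this shows $\rho_*=J_{H_*}$. Taking expectations in the equality and using $\sum_jL_j=T$ gives (1). ∎

### A.3 Proof of Lemma 3

Fix $\theta\in(1/\alpha,1)$. For $p\ne p_*$ and $Y\sim P_{p_*,h}$, the ratio $P_{p,h}(Y)/P_{p_*,h}(Y)$ has mean one and is not constant. By strict concavity, its $\theta$th power has mean below one. Since $\mathcal G$ is finite, we can choose a positive nonincreasing $d$ such that
$$\mathbb E\left[\Big(\frac{P_{p,h}(Y)}{P_{p_*,h}(Y)}\Big)^{\theta}\right]\le e^{-\theta d(h)}\qquad\text{for all }h\ge1,\ p\in\mathcal G\setminus\{p_*\}.$$
The decision to visit and the age are fixed before the outcome is seen. Therefore
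$$M_t=\sum_{p\in\mathcal G\setminus\{p_*\}}\exp\big(\theta\,[\ell_t(p)-\ell_t(p_*)+I_t]\big)$$
is a nonnegative supermartingale for the observed history, with $M_0<|\mathcal G|$.

Let $S$ be the least integer $n\ge2$ with $\sup_tM_t\le n^{\alpha\theta}$. Ville's inequality gives
$$\mathbb P(S>n)\le|\mathcal G|\,n^{-\alpha\theta}\qquad(n\ge2), \tag{4}$$
so $\mathbb ES<\infty$. (We use $S$ only path by path, so it need not be a stopping time.)

For $t\ge S$, every term of $M_t$ is at most $t^{\alpha\theta}=e^{\theta\beta_t}$. Thus
$$\ell_t(p)-\ell_t(p_*)\le\beta_t-I_t\qquad\text{for all }p\in\mathcal G\setminus\{p_*\} .$$
The right side is at most $\beta_t$, so $p_*\in\mathcal C_t$. If such a $p$ lies in $\mathcal C_t$, the left side is at least $-\beta_t$, so $I_t\le2\beta_t$. ∎

### A.4 Proof of Theorem 1

In this subsection and the next, all visits are to source 2.

**Step 1. Identification in case (a).** Put $D=H_*<\infty$. By Lemma 1, while $p_*$ is retained, a visit occurs whenever the age is at least $D$. By (2), $p_*$ is retained from $S$ on. Every $D$ consecutive slots from $S$ on therefore contain a visit.

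For $t\ge2S$, the slots $S,\dots,t-1$ contain at least $t/(2D)-1$ visits, and all but the first have age at most $D$. So
$$I_t\ge d(D)\Big(\frac{t}{2D}-2\Big).$$
The right side exceeds $2\beta_t$ for all $t\ge t_0$, where $t_0$ is deterministic. Now (2) gives
$$\tau\le\max\{2S,t_0\}, \tag{5}$$
and hence $\mathbb E\tau<\infty$.

**Step 2. Cost in case (a).** The blocks that start before $\tau$ have total length at most $\tau+H_*$. Each later block has length exactly $H_*$, except that the last may be shorter. The blocks that contribute to (1) thus cover at most $\tau+2H_*$ slots, and they contribute at most $c$ per slot. This proves (a).

**Step 3. Case (b).** Now $H_*=\infty$, so by Lemma 1 every visit requires a wrong rate in $\mathcal C_t$. Fix $D\ge1$. Suppose that $n\ge1$ visits in slots $S,\dots,T-1$ have age at most $D$. Applying (2) at the last of them gives
$$(n-1)\,d(D)\le2\beta_T. \tag{6}$$
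The ages of all visits before $T$ sum to at most $T$, so at most $T/D$ of them exceed $D$. Hence
$$V_T\le S+1+\frac{2\beta_T}{d(D)}+\frac TD .$$
Divide by $T$, let $T\to\infty$, and then let $D\to\infty$. This shows that $V_T/T\to0$ almost surely and in mean.

Finally $\rho_*=g$, so each of the $V_T+1$ blocks contributes $L(J_L-g)\le c$ to (1). Thus $-c\le R_T\le c\,\mathbb EV_T=o(T)$. ∎

### A.5 Proof of Corollary 1

Theorem 1(a) covers reopening. For the frozen rule, call $p\in\mathcal G$ *useful* if $p<g/c$. Let $K$ be the largest $H(p)$ among useful rates. The rate $u=\max\mathcal G$ exceeds every useful rate, so
$$\delta=\min_{p\text{ useful}}\ \min_{1\le h\le K}\ \log\frac{\omega_u(h)}{\omega_p(h)}>0 .$$

Follow the deterministic run in which every visit reports a change, and suppose it has infinitely many visits. By Lemma 1, every frozen set along it then contains a useful rate, and every wait is at most $K$. The $n$th visit occurs by slot $nK$ and leaves each useful rate at least $n\delta$ behind $u$ in log-likelihood. Retaining one requires $n\delta\le\alpha\log(nK)$, which fails for large $n$.

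The run therefore has a last visit, in some slot $s$. Its finitely many outcomes occur with some probability $\eta>0$. On that event, the last block has length $T-s$ for every $T>s$. All summands in (1) are nonnegative, so
$$R_T\ge\eta\,(T-s)(J_{T-s}-\rho_*)-c .$$
Since $H_*<\infty$, Lemma 2 gives $J_{T-s}\to g>\rho_*$. Hence $R_T=\Omega(T)$. ∎

## B Rates between grid points and several unknown sources

This appendix is not needed for Theorem 1. It uses the reopening rule with $\alpha>1$.

### B.1 A rate between grid points

**Theorem 2 (WLA, Theorem 5).** *Let $p_-<p_*<p_+$, where $p_\pm$ are adjacent grid points, and suppose $c<g/p_*$. Then*
$$0\le\limsup_{T\to\infty}R_T/T\le g\log(p_+/p_-).$$
*If $c<g/p_+$, waits are eventually bounded, and $\mathcal C_t\subseteq\{p_-,p_+\}$ from a time with finite mean onward. If $H(p_-)=H(p_+)=H_*$, the scheduler eventually uses threshold $H_*$, and $R_T=O(1)$.*

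WLA's condition (21) implies the last hypothesis.

*Proof.* Call a grid point $p\ne p_\pm$ *wrong*, and let $b=b(p)$ be whichever of $p_\pm$ lies between $p$ and $p_*$. At any fixed age, which we omit from the notation,
$$\mathbb E_{p_*}\frac{P_p(Y)}{P_b(Y)}=1+\frac{(\omega_{p_*}-\omega_b)(\omega_p-\omega_b)}{\omega_b(1-\omega_b)}<1 .$$
By concavity, the $\theta$th power also has mean below one. Appendix A.3 therefore applies with $\ell_t(b(p))$ in place of $\ell_t(p_*)$ and with the sum taken over wrong $p$. It gives
$$\ell_t(p)-\ell_t(b(p))\le\beta_t-I_t\qquad(t\ge S).$$
So for $t\ge S$, the set $\mathcal C_t$ contains a wrong rate only if $I_t\le2\beta_t$. It also contains $p_-$ or $p_+$, because a wrong likelihood maximizer $p$ has $b(p)\in\mathcal C_t$.

Let $A\le D$ be the two numbers $H(p_\pm)$ in increasing order. Then $A$ is finite, and $D$ is finite when $c<g/p_+$. Steps 1 and 2 of Appendix A.4 now prove the second and third assertions.

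For the first assertion, a visit at age below $A$ requires a wrong rate. By (6), the blocks shorter than $A$ have expected total length $O(\log T)$. If $D<\infty$, blocks longer than $D$ start before $S$ and cover at most $S+D$ slots. For $A\le L\le D$, Lemma 2 gives $J_L\le\max\{J_A,J_D\}$. By (1), it remains to bound $J_{H(b)}-J_{H_*}$ for $b=p_\pm$.

Hold both thresholds fixed, and regard this difference as a function $f(p)$ of the rate. Lemma 2 at rate $b$ gives $f(b)\le0$. Since $kp(1-p)^{k-1}\le1$, we have $0\le\partial_pJ_L\le g/p$ for every $L\le\infty$. Thus $|f'(p)|\le g/p$, and
$$f(p_*)\le g\,|\log(p_*/b)|\le g\log(p_+/p_-).\qquad∎$$

### B.2 Several unknown sources

Take $N$ sources with unknown rates $p_i\in\mathcal G$, each with its own plausible set. In each slot, the scheduler visits up to $B$ sources with the largest positive scores, where $1\le B<N$. Ties follow a fixed order. Let $F$ be the one-slot map on age vectors when the true rates are used in the scores.

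WLA's *capacity condition* asks that each source $i$ have a level $0<c_i<g_i/p_i$ with
$$\Lambda_i=\sum_{j\ne i}\frac1{m_{ij}}<B,\qquad m_{ij}=\min\Big\{h:\ \max_{p\in\mathcal G}W_j(h;p)\ge c_i\Big\}.$$
Here $1/\infty=0$. For $\nu\ge0$, put $f_i(\nu)=\inf_{L\ge1}\big(\nu+g_i\sum_{k<L}\omega_{p_i}(k)\big)/L$.

**Theorem 3 (WLA, Theorem 6).** *Under the capacity condition, $F$ has a finite absorbing set. If all cycles of $F$ have the same mean cost $\rho_W$, the scheduler's expected cost over $T$ slots is $T\rho_W+O(1)$. If also $\rho_W=\sup_{\nu\ge0}\big[\sum_if_i(\nu)-\nu B\big]$, then $\rho_W$ is the optimal average cost.*

*Proof.* Choose $H_i$ with $W_i(H_i;p_i)>c_i$. Suppose source $i$ is skipped in $n$ consecutive slots while its age is at least $H_i$ and $p_i$ is retained. These slots contain $Bn$ visits with scores above $c_i$. Such visits to source $j$ are at least $m_{ij}$ slots apart, so $Bn\le N-1+n\Lambda_i$.

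Fix an integer $D>\max_i\big[H_i+(N-1)/(B-\Lambda_i)\big]$. Then any $D$ consecutive slots in which $p_i$ is retained contain a visit to source $i$. Apply Lemma 3 and Step 1 to each source. All plausible sets equal the true singletons from a time $\tau$ with finite mean, and from $\tau$ on the ages follow $F$.

The same bound on waits holds for $F$ from any initial ages. So the image of $F^D$ lies in $\{1,\dots,D\}^N$ and is a finite absorbing set. By slot $\tau+D+D^N$, the ages are on a cycle of length at most $D^N$. Complete turns of that cycle cost $\rho_W$ per slot. The expected cost therefore differs from $T\rho_W$ by at most
$$\big(\mathbb E\tau+D+2D^N\big)\sum_ig_i .$$

Finally, take any policy and cut time into blocks at the visits to source $i$. As in (3), its cost plus $\nu$ times its number of visits is at least $Tf_i(\nu)-\nu$. There are at most $BT$ visits in total. Summing over $i$ shows that every policy has average cost at least $\sum_if_i(\nu)-\nu B$, which proves the last assertion. ∎
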